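# Learning Bounded-Degree Gaussian Graphical Models With the OR Rule: A Factor of Two That Is Optimal Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

The fractional marginal pseudo-likelihood is optimized in practice by estimating each Markov blanket separately and merging the results into an undirected graph. We determine the worst-case cost of the merging step when the degree is bounded and the sample size is at least a sufficiently large power of the dimension. With exhaustive blanket search, the OR rule comes within a factor $2+\varepsilon$ of the optimal loss, defined as lack of fit plus penalty. With high probability it also gives accurate blankets using at most twice the true number of edges. Our main result is that, unless NP = RP, no polynomial-time algorithm achieves $2-\varepsilon$ in either sense once the degree bound is a large enough constant. For the loss, this holds on samples from models with bounded condition number. For the number of edges, it holds with polynomial condition number and extends to estimation in Kullback–Leibler divergence. We also construct ill-conditioned models on a fixed graph which the global maximizer recovers from a bounded number of observations, while the OR graph of the exact nodewise maximizers misses almost all edges over an arbitrarily long range of sample sizes.

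## 1 Introduction

### 1.1 From Markov blankets to undirected graphs

Leppä-aho et al. (2016) introduced the fractional marginal pseudo-likelihood, a closed form score for Gaussian graphical models with one factor for each node. For a fixed distribution, they proved consistency both of the nodewise maximizers and of the global maximizer over undirected graphs. On a finite sample the nodewise maximizers need not be symmetric. They are therefore merged by the AND or OR rule (Meinshausen and Bühlmann, 2006), or by a hill-climb (HC) among the subgraphs of the OR graph. This two-phase scheme is due to Pensar et al. (2014), who found on discrete data that the hill-climb usually comes close to the optimum of the restricted problem. More recently, Mohammadi et al. (2024) have explored the unrestricted space by Markov chain Monte Carlo, using the same local scores as Leppä-aho et al.

These works leave open how much is lost by merging nodewise solutions, and whether a better algorithm could avoid the loss. The known hardness results that we are aware of concern other obstacles. Sparse regression is hard (Natarajan, 1995; Foster et al., 2015), but exhaustive search solves it in polynomial time when the sparsity is bounded. The hardness theorems of Chickering et al. (2004) for Bayesian networks and of Srebro (2001) for Markov networks involve the global constraints of acyclicity and bounded tree-width. On the positive side, Misra et al. (2020) recover bounded-degree Gaussian graphical models in polynomial time regardless of the condition number, provided that the sample resolves the smallest nonzero partial correlation.

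We show that the symmetry constraint alone makes the problem hard, and we find the exact approximation threshold. Suppose that the degree is at most a constant $d$ and that $n\ge p^c$ for a large constant $c$. Then exhaustive blanket search followed by the OR rule loses essentially a factor of two at most. This direction is an elementary doubling argument of a kind familiar from network design (Khuller and Vishkin, 1994). Our main contribution is the converse: for every $\varepsilon>0$ there is a $d$ for which a polynomial-time factor of $2-\varepsilon$ would imply NP = RP. One version of this statement, which allows a polynomial condition number, refers to no score and applies to every learning method. To our knowledge, no tight approximation threshold was previously known for learning Gaussian graphical models of bounded degree.

After fixing the notation, we describe in Section 2 the combinatorial problem behind the lower bound. Section 3 contains the guarantee for the OR rule and the main theorem. Section 4 gives an explicit example, free of complexity assumptions, in which the global maximizer lies almost entirely outside the OR graph. Detailed proofs of the lemmas and of the example are in the appendices.

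### 1.2 Notations and preliminaries

Let $V=\{1,\dots,p\}$ with $p\ge2$. For an undirected graph $G$ on $V$, we write $|G|$ for its number of edges and $mb_G(j)$ for the set of neighbours of $j$. The class of graphs with maximum degree at most $d$ is $\mathcal G_d$.

By a model we mean a distribution $x\sim N_p(0,\Omega^{-1})$. Its true graph $G^*$ joins $i\ne j$ when $\Omega_{ij}\neq0$, and its condition number is that of $\Omega$. The data matrix $X$ holds $n\ge p$ independent observations as rows, and $S=X^TX$.

For $A\subseteq V\setminus\{j\}$, we measure the failure of $A$ to be a Markov blanket of $j$ by
$$
\delta_j(A)=\log\frac{\operatorname{var}(x_j\mid x_A)}{\operatorname{var}(x_j\mid x_{V\setminus\{j\}})},
\qquad\text{and put}\qquad
\operatorname{err}(G)=\frac1p\sum_{j}\delta_j(mb_G(j)).
$$
The quantity $\delta_j(A)$ is nonnegative, nonincreasing in $A$, and zero at the true blanket. With $B=V\setminus(A\cup\{j\})$ we have $1/\operatorname{var}(x_j\mid x_A)=\Omega_{jj}-\Omega_{jB}\Omega_{BB}^{-1}\Omega_{Bj}$. Hence
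$$
1-e^{-\delta_j(A)}=\max_{z}\frac{(\Omega z)_j^2}{\Omega_{jj}\,z^T\Omega z},\tag{1}
$$
where $z\neq0$ ranges over the vectors vanishing on $A\cup\{j\}$, and an empty maximum is zero. In particular, each such ratio is a lower bound for $\delta_j(A)$.

Algorithms may be randomized, and they read the data rounded to polynomially many binary digits. Given a rational $\Omega$, such an input can be simulated in polynomial time to within total variation distance $0.01$. The class RP consists of the problems solvable in randomized polynomial time with one-sided error.

## 2 Label Cover and List Systems

An instance of label cover is a simple bipartite graph without isolated vertices, together with a finite label set for each vertex. Each edge $vv'$ carries two maps $\pi_{v,v'}$ and $\pi_{v',v}$, defined on the labels of $v$ and $v'$ respectively, with values in $\{1,\dots,q_0\}$. Labels $\alpha$ and $\alpha'$ satisfy the edge if $\pi_{v,v'}(\alpha)=\pi_{v',v}(\alpha')$. We use the following standard consequence of the PCP theorem and parallel repetition.

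**Theorem 1** (Arora et al., 1998; Feige, 1998; Raz, 1998). *For every $\eta>0$ there is a $q_0$ such that, among instances whose degrees and label sets have size at most $q_0$, it is NP-hard to distinguish those in which some labelling satisfies all edges from those in which every labelling satisfies at most a fraction $\eta$ of the edges.*

We translate this into a statement about asymmetric blankets. A *list system* is a finite set $W$ in which each $a\in W$ has a nonempty list $\mathcal N_a$ of subsets of $W\setminus\{a\}$, all of the same size $D_a$. Put $Z=\sum_aD_a$. The system is *$\Delta$-bounded* if $|\mathcal N_a|\le\Delta$ and $D_a\le\Delta$ for all $a$, and for each $b$ there are at most $\Delta$ pairs $(a,N)$ with $b\in N\in\mathcal N_a$.

A *selection* $\sigma$ chooses a set $\sigma(a)\in\mathcal N_a$ for each $a$. It is *symmetric* if $b\in\sigma(a)$ implies $a\in\sigma(b)$. The agreement of two selections is
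$$
\operatorname{agr}(\sigma,\sigma')=\bigl|\{(a,b):b\in\sigma(a),\ a\in\sigma'(b)\}\bigr|.
$$
We call the system *$\eta$-frustrated* if $\operatorname{agr}(\sigma,\sigma')\le\eta Z$ for all $\sigma$ and $\sigma'$.

**Lemma 1.** *List systems. For every $\eta\in(0,1)$ there is an integer $\Delta$ such that, among $\Delta$-bounded list systems with $|W|\le\eta Z$, it is NP-hard to distinguish those with a symmetric selection from those that are $\eta$-frustrated.*

The proof is given in Appendix A.1.

## 3 Approximate Structure Learning of Gaussian Graphical Models

### 3.1 The Score as a Loss

Let $R_j(A)=\det S_{A\cup\{j\}}/\det S_A$ be the residual sum of squares of variable $j$ regressed on the variables in $A$. For $|A|=k$, the local score of Leppä-aho et al. (2016) is
$$
w_k\,\pi^{-\frac{n-1}{2}}\frac{\Gamma(\frac{n+k}{2})}{\Gamma(\frac{k+1}{2})}\,n^{-\frac{2k+1}{2}}R_j(A)^{-\frac{n-1}{2}}.
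$$
Here $w_k=1$ under the uniform prior. Under their sparsity prior,
$$
w_k=\frac{\Gamma(k+\frac12)\,\Gamma(\binom k2+\frac12)}{\pi\,\Gamma(\binom k2+k+1)}.
$$
All our results hold for both choices.

Fix a degree bound $d$, let $R_j^{\min}=\min_{|A|\le d}R_j(A)$, and define
$$
\ell_j(A)=\frac{n-1}{2}\log\frac{R_j(A)}{R_j^{\min}}+\Lambda_{|A|},\qquad
\mathcal L(G)=\sum_j\ell_j(mb_G(j)),\tag{2}
$$
where
$$
\Lambda_k=k\log n-\log\frac{\Gamma(\frac{n+k}2)}{\Gamma(\frac n2)}+\log\frac{\Gamma(\frac{k+1}2)}{\Gamma(\frac12)}-\log w_k .
$$
The loss $\mathcal L$ is the negative logarithm of the score, up to a term not depending on $G$. The normalization makes the lack-of-fit term in (2) nonnegative for $|A|\le d$, with minimum zero.

Since $\Gamma(t+\frac12)/\Gamma(t)$ is of order $\sqrt t$ for $t\ge\frac12$, we have $\Lambda_k=\frac k2\log n+O(k\log(k+1))$ for $k<n$. Thus, for any $\xi>0$ and a large enough $c$, the condition $n\ge p^c$ gives
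$$
(1-\xi)\tfrac k2\log n\le\Lambda_k\le(1+\xi)\tfrac k2\log n,\qquad 0\le k<p.\tag{3}
$$

Let $\widehat G$ minimize $\mathcal L$ over all undirected graphs, and let $\widehat{mb}(j)$ minimize $\ell_j$ over the sets of size at most $d$. The graph $G_{\rm OR}$ joins $i$ and $j$ if $i\in\widehat{mb}(j)$ or $j\in\widehat{mb}(i)$. For fixed $d$, it is found with $O(p^{d+1})$ evaluations of the local score.

Our only statistical input is the following lemma, proved in Appendix A.2. It requires no bound on the condition number or on the edge strengths.

**Lemma 2.** *Sampling. For every $d\ge1$ and $\xi\in(0,1)$ there is a $c$ with the following property. If $G^*\in\mathcal G_d$ and $n\ge p^c$, then with probability at least $1-\xi$, for all $j$ and all $A\subseteq V\setminus\{j\}$,*
$$
\frac n8\,\delta_j(A)+\frac{(1-\xi)|A|-\xi}{2}\log n\;\le\;\ell_j(A)\;\le\;n\,\delta_j(A)+\frac{(1+\xi)|A|+\xi}{2}\log n .\tag{4}
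$$

### 3.2 Guarantee for the OR Rule

**Theorem 2.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is a $c$ such that the following hold whenever $n\ge p^c$.*

*(a) For every data matrix of full column rank, $\mathcal L(G_{\rm OR})\le(2+\varepsilon)\min_{G\in\mathcal G_d}\mathcal L(G)$.*

*(b) For every model with $G^*\in\mathcal G_d$, with probability at least $1-\varepsilon$,*
$$
|G_{\rm OR}|\le2|G^*|,\qquad|\widehat G|\le|G^*|+\varepsilon p,
$$
*and both $\operatorname{err}(G_{\rm OR})$ and $\operatorname{err}(\widehat G)$ are at most $4(d+1)(\log n)/n$.*

*Proof.* (a) The neighbourhood of $j$ in $G_{\rm OR}$ contains $\widehat{mb}(j)$, so its lack-of-fit term is no larger. The degrees of $G_{\rm OR}$ sum to at most $2\sum_j|\widehat{mb}(j)|$. By (3) and the nonnegativity of the lack-of-fit terms of the sets $\widehat{mb}(j)$, every $G\in\mathcal G_d$ satisfies
$$
\mathcal L(G_{\rm OR})\le2\,\frac{1+\xi}{1-\xi}\sum_j\ell_j(\widehat{mb}(j))\le2\,\frac{1+\xi}{1-\xi}\,\mathcal L(G).
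$$
It remains to take $\xi$ small.

(b) Take $\xi=\varepsilon/(2d+2)$ and apply (4) to both sides of $\ell_j(\widehat{mb}(j))\le\ell_j(mb_{G^*}(j))$. This gives
$$
|\widehat{mb}(j)|-|mb_{G^*}(j)|\le\xi(2d+2)<1,\qquad \tfrac n8\,\delta_j(\widehat{mb}(j))\le\tfrac{d+1}{2}\log n.
$$
Hence $|G_{\rm OR}|\le\sum_j|mb_{G^*}(j)|=2|G^*|$, and the error bound follows from the monotonicity of $\delta_j$. Similarly, $\mathcal L(\widehat G)\le\mathcal L(G^*)$ gives
$$
\frac{np\operatorname{err}(\widehat G)}{8\log n}+(1-\xi)|\widehat G|\le(1+\xi)|G^*|+\xi p .
$$
Both claims about $\widehat G$ follow from $|G^*|\le dp/2$. ∎

### 3.3 Lower Bound for Polynomial-Time Algorithms

By part (b), the data contain enough information to remove the factor two, and the global maximizer does so up to $\varepsilon p$ edges. Our main theorem rules out any efficient way of doing the same, unless NP = RP.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are positive constants $d,\kappa,c_0,\gamma$ such that a polynomial-time algorithm solving either of the following tasks with probability at least $2/3$ would imply NP = RP.*

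*(a) Fix an integer $c\ge c_0$. Given $n=p^c$ observations from any model with $G^*\in\mathcal G_d$ and condition number at most $\kappa$, return a graph $G$ with*
$$\mathcal L(G)\le(2-\varepsilon)\min_{G'\in\mathcal G_d}\mathcal L(G').$$

*(b) Fix an integer $c\ge1$. Given $n=p^c$ observations from any model with $G^*\in\mathcal G_d$ and condition number at most $\kappa n^2p^2$, return a graph $G$ with*
$$|G|\le(2-\varepsilon)|G^*|\qquad\text{and}\qquad\operatorname{err}(G)\le\gamma.$$

The returned graph may have any degree. In particular, computing $\widehat G$ would solve task (a). Task (b) involves neither the score nor its normalization.

We first describe a general form of precision matrix. Take disjoint sets of nodes, called blocks, with indicator vectors $u_a$. For each block take a vector $\psi_a$ vanishing on that block, and let $\mathcal R$ be a finite family of further vectors. Choose $\beta>0$ so that $\sum_a(\psi_a^Tz)^2\le\frac\beta4\|z\|^2$ for all $z$. For $\tau\ge1$ and $0<s\le1$, put
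$$
\begin{aligned}
\Omega_0&=\beta I+\tau^2\sum_{r\in\mathcal R}rr^T+\tau^4\sum_au_au_a^T,\\
\Omega&=\Omega_0+s\tau^2\sum_a(u_a\psi_a^T+\psi_au_a^T).
\end{aligned}\tag{5}
$$
The inequality $2\tau^2|u_a^Tz|\,|\psi_a^Tz|\le\frac12\tau^4(u_a^Tz)^2+2(\psi_a^Tz)^2$ shows that
$$
\tfrac12\Omega_0\preceq\Omega\preceq\tfrac32\Omega_0.\tag{6}
$$

Suppose that $j$ lies in block $a$, and that $z\ne0$ vanishes on $A\cup\{j\}$ and is orthogonal to every $u_b$ and every $r\in\mathcal R$. Then $(\Omega z)_j=s\tau^2\psi_a^Tz$ and $z^T\Omega z=\beta\|z\|^2$. By (1),
$$
\delta_j(A)\ge\frac{s^2\tau^4(\psi_a^Tz)^2}{\Omega_{jj}\,\beta\|z\|^2}.\tag{7}
$$
Informally, every node of block $a$ needs the linear form $\psi_a^Tx$ as a predictor. The forms $r^Tx$ are nearly zero, so $\psi_a$ can be traded for $\psi_a+r$, which may have a quite different support. Encoding labels as supports of linear combinations is an idea of Arora et al. (1997). The additional difficulty here is to create the alternatives with a negligible number of extra edges. We do this by splitting each block into many layers.

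Consider a list system as in Lemma 1. Put $m=\Delta^4$ and $K=\lceil\Delta/\eta\rceil$, write $[m]=\{1,\dots,m\}$, and let
$$
V=W\times[m]\times[K],\qquad E_0=\tfrac12Z(mK)^2 .
$$
Note that $p=|W|mK\le E_0$. Block $a$ is $\{a\}\times[m]\times[K]$. The second coordinate is the *layer*, and *cell* $(b,l)$ is $\{b\}\times\{l\}\times[K]$.

For each $b$, assign distinct exponents $e(b,a,N)\in[\Delta]$ to the pairs $(a,N)$ with $b\in N\in\mathcal N_a$. Let $\phi_{a,N,l}$ have entry $t^{e(b,a,N)}$ at $(b,l,t)$ for all $b\in N$ and $t\in[K]$, and zeros elsewhere. The family $\mathcal R$ contains one difference
$$
\phi_{a,N,l}-\phi_{a,N',l}
$$
for each $a$, each $l$ and each unordered pair of distinct sets $N,N'\in\mathcal N_a$. For a selection $\sigma$, let $\Omega_\sigma$ be the matrix (5) with $\psi_a=\sum_l\phi_{a,\sigma(a),l}$, and let $G_\sigma$ be its graph.

In the rest of this section, a constant depends only on $\eta$. All the vectors above have bounded entries and supports, and each node belongs to boundedly many of the supports. Therefore $\beta$ can be taken to be a constant integer, and $G_\sigma\in\mathcal G_d$ for a constant $d$. By (6), the diagonal entries and the condition number of $\Omega_\sigma$ are $O(\tau^4)$. These bounds are uniform in $\sigma$, $s$ and $\tau$.

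We say that $A$ *covers* a node of block $a$ if, for every layer $l$, there is an $N\in\mathcal N_a$ such that $A$ misses at most $\Delta$ nodes of each cell $(b,l)$ with $b\in N$. Let $U(G)$ be the number of nodes not covered by their neighbourhoods in $G$, and define
$$
\Phi(G)=|G|+\Delta mK\,U(G).
$$
This number is computable in polynomial time. The properties of the construction are collected in two lemmas, proved in Appendices A.3 and A.4.

**Lemma 3.** *Completeness.*

*(i) If $\sigma$ is symmetric, then $|G_\sigma|\le(1+2\eta)E_0$.*

*(ii) Suppose that $\theta=2ms/\tau\le\frac12$, and let $\sigma,\sigma'$ be any selections. Under $\Omega_\sigma$ we have $\operatorname{err}(G_{\sigma'})\le2\theta^2$. The laws of $n$ observations under $\Omega_\sigma$ and $\Omega_{\sigma'}$ are within total variation distance $\theta\sqrt{np}/2$.*

**Lemma 4.** *Soundness.*

*(i) There is a constant $\rho>0$ such that, under every $\Omega_\sigma$ and for all $s$ and $\tau$, we have $\delta_j(A)\ge\rho s^2$ whenever $A$ does not cover $j$.*

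*(ii) If the list system is $\eta$-frustrated, then $\Phi(G)\ge(2-4\eta)E_0$ for every graph $G$.*

*Proof of Theorem 3.* We may assume that $\varepsilon$ is rational, and we put $\eta=\varepsilon/25$. Given a list system from Lemma 1, choose an arbitrary selection $\sigma_0$. Simulate $n$ observations under $\Omega_{\sigma_0}$, with $s$ and $\tau$ as specified below, and run the supposed algorithm. Accept if its output satisfies
$$
\Phi(G)<(2-4\eta)E_0.\tag{8}
$$
By Lemma 4(ii), a frustrated system is never accepted. It remains to prove acceptance with probability at least $\frac12$ when a symmetric selection $\sigma^*$ exists.

(a) Let $C_1$ be a constant integer with $C_1\ge8\Delta mK/\rho$. Choose a rational $s$ with
$$
C_1\log n\le ns^2\le4C_1\log n.
$$
Choose a constant integer $\tau\ge4m$ with $32m^2C_1/\tau^2\le\eta$, so that $2n\theta^2\le\eta\log n$. The condition number is then bounded by a constant. Take $c_0$ so large that $s\le1$ and Lemma 2 applies with $\xi=\eta$.

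On the event (4), Lemma 3 and $p\le E_0$ give
$$
\frac{\mathcal L(G_{\sigma^*})}{\log n}\le\eta p+(1+\eta)(1+2\eta)E_0+\frac{\eta p}2\le(1+7\eta)E_0.
$$
On the same event, Lemma 4(i) gives, for every $G$,
$$
\frac{\mathcal L(G)}{\log n}\ge\Delta mK\,U(G)+(1-\eta)|G|-\frac{\eta p}{2}\ge(1-\eta)\Phi(G)-\eta E_0.
$$
Since $G_{\sigma^*}\in\mathcal G_d$, a successful output satisfies
$$
(1-\eta)\Phi(G)\le(2-\varepsilon+15\eta)E_0=(2-10\eta)E_0,
$$
which implies (8). The acceptance probability is at least $\frac23-\eta-0.01>\frac12$.

(b) Take $s=1$, $\tau=100m\lceil\sqrt{np}\,\rceil$ and $\gamma=\eta\rho/(\Delta mK)$. The condition number is $O(n^2p^2)$. Suppose first that the algorithm receives observations under $\Omega_{\sigma^*}$. By Lemma 4(i), a successful output has $\rho\,U(G)\le\gamma p$, that is,
$$
\Delta mK\,U(G)\le\eta p.\tag{9}
$$
Together with Lemma 3(i), this gives $\Phi(G)\le\{(2-\varepsilon)(1+2\eta)+\eta\}E_0$, and (8) holds.

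By Lemma 3(ii), replacing $\Omega_{\sigma^*}$ by $\Omega_{\sigma_0}$ changes the probability of (8) by at most $0.01$. The simulation changes it by at most a further $0.01$, so the acceptance probability exceeds $\frac12$. ∎

The same instances constrain methods that estimate the whole distribution, including penalized maximum likelihood.

**Corollary 1.** *There is a $\gamma'>0$, depending only on $\varepsilon$, such that Theorem 3(b) remains true when the task is to return a Gaussian distribution $Q$ whose graph has at most $(2-\varepsilon)|G^*|$ edges and which satisfies $\mathrm{KL}(P\,\|\,Q)\le\gamma'p$, where $P$ is the true distribution.*

*Proof.* It suffices to verify (9) for the graph $G$ of $Q$ when $P$ has precision matrix $\Omega_{\sigma^*}$. The union of $G$ and $G^*$ has at most $3dp/2$ edges. By Turán's theorem, there is a set $J$ of at least $U(G)^2/(4dp)$ uncovered nodes which is independent in both graphs. Under both distributions, the variables in $J$ are conditionally independent given the rest. The chain rule for relative entropy and Lemma 4(i) therefore yield
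$$
\gamma'p\ge\mathrm{KL}(P\,\|\,Q)\ge\frac12\sum_{j\in J}\delta_j(mb_G(j))\ge\frac{\rho\,U(G)^2}{8dp}.
$$
This implies (9) when $\gamma'$ is small enough. ∎

## 4 An Explicit Example

The AND, OR and HC methods all return subgraphs of the OR graph. We now show that, when the blankets are the exact nodewise maximizers, this restriction can cost an unbounded factor in sample size. In this section $d=p-1$, so $\widehat{mb}(j)$ and $\widehat G$ are the two estimators whose consistency was proved by Leppä-aho et al. (2016).

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are a graph $G^*$, an integer $n_0$, and models indexed by $\tau\ge1$, all with true graph $G^*$ and with condition number $O(\tau^4)$, such that for each $\tau$ and each $n\ge n_0$ the following hold with probability at least $1-\varepsilon$.*

*(a) $\widehat G=G^*$.*

*(b) If $n\le\tau^2$, then $G_{\rm OR}$ contains at most $\varepsilon|G^*|$ edges of $G^*$, and every subgraph $G$ of $G_{\rm OR}$ has $\mathcal L(G)\ge(2-\varepsilon)\mathcal L(\widehat G)$.*

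The construction has $M$ groups of nodes and an integer parameter $h\ge4$. Group $a$ consists of a block $C_a$ and a set $T_a$ of $\binom h2-1$ *proxies*. The block is divided into classes $C_{a,1},\dots,C_{a,h}$ with $|C_{a,k}|=k$. Let $\phi_a$ equal $h-k$ on $C_{a,k}$ and zero outside $C_a$. We use (5) with $s=1$, $\mathcal R=\{r_1,\dots,r_M\}$ and
$$
u_a=\mathbf 1_{C_a},\qquad r_a=\phi_a-\mathbf 1_{T_a},\qquad\psi_a=\sum_{b\ne a}\operatorname{sign}(b-a)\,\phi_b .
$$

Within group $a$, the true graph is the union of the cliques on $C_a$ and on $T_a\cup(C_a\setminus C_{a,h})$. For $a<b$, the entries of $\Omega$ between $C_{a,k}$ and $C_{b,k'}$ equal $\tau^2(k-k')$, so these nodes are adjacent exactly when $k\ne k'$. There are no other edges.

For a node of $C_a$, the proxies $T_b$ are almost as informative as its true neighbours in $C_b$, and they are fewer. Each such node therefore prefers the proxies. Its true edges to $C_b$, however, serve both endpoints, whereas an edge to $T_b$ serves only one. The global score accounts for this and the local scores do not. Appendix B gives the proof.

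## 5 Discussion

Symmetry of the Markov blankets is the only link between the local terms of the fractional marginal pseudo-likelihood. For bounded degree and a large enough polynomial sample size, the OR rule enforces it at essentially a factor of two. Unless NP = RP, no polynomial-time procedure has a smaller worst-case factor for every degree bound. This includes hill-climbing and polynomially long runs of a Markov chain over graphs. Theorem 4 shows that the gap between the local and global problems also matters for exact recovery.

These are worst-case statements with large constants, and they do not contradict the good performance reported in simulations. They are also compatible with Misra et al. (2020), because the models in Theorem 3(b) have nonzero partial correlations of order $1/(np)$. Theorems 2 and 4 concern exact nodewise maximization, and we claim neither of them for greedy blanket search.

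Two questions remain open. We do not know the best factor for a given small degree. We also have no upper bound matching Corollary 1, since Theorem 2 controls the nodewise conditional distributions rather than the joint divergence.

## A Appendix: Proofs of the Lemmas

### A.1 List Systems (Lemma 1)

Start from an instance of Theorem 1 with parameter $\eta/2$, vertex set $Y$ and edge set $F$. Fix a prime $q>\max(q_0,4/\eta^2)$, and regard the maps $\pi_{v,v'}$ as taking values in $\mathbb F_q$. For $y,y'\in\mathbb F_q^2$, define the symmetric function
$$
H(y,y')=y_1y_1'+y_2+y_2'.
$$
Let $W=Y\times\mathbb F_q^2$. For each label $\alpha$ of $v$, the list of $(v,y)$ contains the set
$$
\{(v',y'):vv'\in F,\ H(y,y')=\pi_{v,v'}(\alpha)\},
$$
which has $q\deg(v)$ elements. Thus $Z=2q^3|F|$ and $|W|\le Z/q\le\eta Z$. The system is $\Delta$-bounded with $\Delta=q^2q_0^2$. If a labelling satisfies all edges, then giving each $(v,y)$ the label of $v$ defines a symmetric selection.

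For the other case we use the spectral bound for point–line incidences (see Vinh, 2011), which we derive for completeness. For $f\in\mathbb F_q$, let $B_f$ be the indicator matrix of $H(y,y')=f$. All its row and column sums equal $q$. The $(y,y')$ entry of $B_fB_f^T$ is $q$ if $y=y'$, is $1$ if $y_1\ne y_1'$, and is $0$ otherwise. With $J_t$ denoting the $t\times t$ matrix of ones, this says
$$
B_fB_f^T=qI+J_{q^2}-I_q\otimes J_q\preceq qI+J_{q^2}.
$$
Hence $B_f$ has norm at most $\sqrt q$ on the vectors with zero sum. For any $P,P'\subseteq\mathbb F_q^2$, it follows that
$$
\mathbf 1_P^TB_f\mathbf 1_{P'}\le|P||P'|/q+\sqrt{q|P||P'|}.\tag{A.1}
$$

Represent two selections $\sigma,\sigma'$ by labels $\alpha(v,y)$ and $\alpha'(v,y)$. For an ordered adjacent pair $(v,v')$, put
$$
P_f=\{y:\pi_{v,v'}(\alpha(v,y))=f\},\qquad P'_f=\{y':\pi_{v',v}(\alpha'(v',y'))=f\}.
$$
Each of these families partitions $\mathbb F_q^2$. By (A.1) and the Cauchy–Schwarz inequality, the contribution of $(v,v')$ to $\operatorname{agr}(\sigma,\sigma')$ is
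$$
\sum_f\mathbf 1_{P_f}^TB_f\mathbf 1_{P'_f}\le q^3\Bigl(\sum_f\frac{|P_f||P'_f|}{q^4}+q^{-1/2}\Bigr).
$$
The inner sum is the probability that $\alpha(v,y_v)$ and $\alpha'(v',y_{v'})$ satisfy the edge, where the points $y_v$, $v\in Y$, are independent and uniform.

Summing these probabilities over the pairs with $v$ on the left side gives the expected number of edges satisfied by one random labelling, which uses $\alpha$ on the left and $\alpha'$ on the right. This is at most $\eta|F|/2$. The same holds for the pairs with $v$ on the right side. Therefore $\operatorname{agr}(\sigma,\sigma')\le(\eta/2+q^{-1/2})Z\le\eta Z$. ∎

### A.2 Sampling (Lemma 2)

Here $C$ denotes absolute constants. Fix $j$ and $A$, and scale $x_j$ so that $\Omega_{jj}=1$. Let $e$ and $g$ be the vectors of the $n$ realizations of
$$
x_j-\mathrm E(x_j\mid x_{V\setminus\{j\}})\qquad\text{and}\qquad \mathrm E(x_j\mid x_{V\setminus\{j\}})-\mathrm E(x_j\mid x_A).
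$$
Then $e$, $g$ and $X_A$ are independent, and $e$ does not depend on $A$. The entries of $e$ have variance $1$, and those of $g$ have variance $v=\exp(\delta_j(A))-1$. If $\Pi$ projects onto the column space of $X_A$, then
$$
R_j(A)=\|e+g\|^2-\|\Pi(e+g)\|^2.
$$

Let $|A|+1\le t\le n/C$. By the standard normal and chi-squared tail bounds, the following hold with probability at least $1-C\exp(-t)$. Each of $\|e\|^2$, $\|g\|^2$ and $\|e+g\|^2$ lies between $0.9$ and $1.1$ times its mean, and
$$
|e^Tg|\le\sqrt{2tv}\,\|e\|,\qquad\|\Pi(e+g)\|^2\le5t(1+v).
$$
On this event $2|e^Tg|/\|e\|^2\le3\sqrt{tv/n}\le v/4+9t/n$. Hence
$$
1+\frac v2-\frac{9t}n\le\frac{\|e+g\|^2}{\|e\|^2}\le1+2v+\frac{9t}n,\qquad1-\frac{6t}n\le\frac{R_j(A)}{\|e+g\|^2}\le1.
$$
Using $\log(1+v/2)\ge\frac12\log(1+v)$ and $\log(1+2v)\le2\log(1+v)$, we obtain
$$
\frac12\delta_j(A)-\frac{Ct}n\le\log\frac{R_j(A)}{\|e\|^2}\le2\delta_j(A)+\frac{Ct}n.\tag{A.2}
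$$

Take $t=\zeta(|A|+1)\log n$ for a small $\zeta>0$. If $n\ge p^c$ and $c$ is large in terms of $\zeta$ and $\xi$, this value is admissible for every $A$. The probability that (A.2) fails for some $j$ and $A$ is then at most $C\sum_{k\ge0}(pn^{-\zeta})^{k+1}\le\xi$.

Apply the left inequality of (A.2) to all sets of size at most $d$, and the right inequality to the true blanket. This gives
$$
\bigl|\log(R_j^{\min}/\|e\|^2)\bigr|\le C\zeta(d+1)(\log n)/n.
$$
The lack-of-fit term in (2) therefore lies between $\frac n8\delta_j(A)$ and $n\delta_j(A)$, up to an error of at most $\frac12C\zeta(|A|+d+2)\log n$. Choosing $\zeta$ with $C\zeta(d+2)\le\xi/2$ and using (3) with $\xi/2$ proves (4). ∎

### A.3 Completeness (Lemma 3)

(i) We count the edges created by each sum in (5). The matrices $u_au_a^T$ create at most $|W|(mK)^2/2$ edges. For fixed $a$ and $l$, the corresponding vectors of $\mathcal R$ are supported on a common set of at most $\Delta^2K$ nodes. The matrices $rr^T$ thus create at most $|W|m\Delta^4K^2/2=|W|(mK)^2/2$ edges. These two contributions total at most $\eta Z(mK)^2=2\eta E_0$.

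The remaining terms join blocks $a$ and $b$ only when $b\in\sigma(a)$ or $a\in\sigma(b)$. A symmetric selection has exactly $Z/2$ such unordered pairs, which contribute at most $E_0$ edges.

(ii) Let $\nu_a$ be the vector $\psi_a$ of $\sigma'$ minus that of $\sigma$. It is a signed sum of at most $m$ members of $\mathcal R$, and different $a$ use different members. Hence $\sum_a(\nu_a^Tz)^2\le m\sum_r(r^Tz)^2$. For $D=\Omega_{\sigma'}-\Omega_\sigma$, it follows from (6) that
$$
|z^TDz|\le\frac s\tau\sum_a\bigl\{\tau^4(u_a^Tz)^2+\tau^2(\nu_a^Tz)^2\bigr\}\le\frac{ms}\tau\,z^T\Omega_0z\le\theta\,z^T\Omega_\sigma z.
$$
Thus the eigenvalues $\mu_1,\dots,\mu_p$ of $\Omega_\sigma^{-1/2}D\,\Omega_\sigma^{-1/2}$ lie in $[-\theta,\theta]$.

If $z$ vanishes on $j$ and on its neighbours in $G_{\sigma'}$, then $(\Omega_{\sigma'}z)_j=0$. Consequently
$$
(\Omega_\sigma z)_j^2=(Dz)_j^2\le\theta^2(\Omega_\sigma)_{jj}\,z^T\Omega_\sigma z.
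$$
By (1), $\delta_j(mb_{G_{\sigma'}}(j))\le-\log(1-\theta^2)\le2\theta^2$.

Finally, the Kullback–Leibler divergence for one observation is $\frac12\sum_i\{\mu_i-\log(1+\mu_i)\}\le p\theta^2/2$. Pinsker's inequality gives the total variation bound. ∎

### A.4 Soundness (Lemma 4)

(i) Let $j$ lie in block $a$, and suppose that $A$ does not cover $j$. Then there is a layer $l$ such that every $N\in\mathcal N_a$ contains some $b_N$ whose cell $(b_N,l)$ has at least $\Delta+1$ nodes outside $A$. Choose $\Delta+1$ such nodes. A Vandermonde matrix with distinct points is invertible, so there is a vector $z_N$ supported on them with
$$
\sum_tt^{f}z_N(b_N,l,t)=\begin{cases}1,&f=e(b_N,a,N),\\0,&\text{for all other }f\in\{0,\dots,\Delta\}.\end{cases}
$$
The number of linear systems that can occur depends only on $K$ and $\Delta$, so $\|z_N\|$ is bounded by a constant.

The equation for $f=0$ makes $z_N$ orthogonal to every $u_b$. The exponents at $b_N$ are distinct, so $z_N$ has inner product one with $\phi_{a,N,l}$ and zero with every other $\phi_{a',N',l'}$. It follows that $z=\sum_{N\in\mathcal N_a}z_N$ is orthogonal to every member of $\mathcal R$, and that $\psi_a^Tz=1$ for every selection. Moreover, $z$ vanishes on $A$ and on block $a$. Since $\Omega_{jj}=O(\tau^4)$, inequality (7) gives $\delta_j(A)\ge\rho s^2$ for a constant $\rho>0$.

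(ii) Write nodes as $(a,i)$ with $i\in[m]\times[K]$. For each node $(a,i)$ and each layer, fix one set from $\mathcal N_a$. Take a set witnessing the covering property if the node is covered in $G$, and an arbitrary set otherwise. For $i'=(l',t')$, let $\sigma_{i,i'}(a)$ be the set fixed for node $(a,i)$ and layer $l'$. Each $\sigma_{i,i'}$ is a selection.

Draw an arc from $(a,i)$ to $(b,i')$ whenever $b\in\sigma_{i,i'}(a)$. There are $(mK)^2Z=2E_0$ arcs. We discard three kinds:

1. Arcs whose reversal is also an arc. Their number is $\sum_{i,i'}\operatorname{agr}(\sigma_{i,i'},\sigma_{i',i})\le2\eta E_0$.
2. Arcs leaving an uncovered node. There are at most $\Delta mK\,U(G)$ of them.
3. Arcs which leave a covered node and are not edges of $G$. The arcs from such a node run to whole cells, and at most $\Delta$ of the $K$ arcs to each cell are of this kind. Their number is at most $2E_0\Delta/K\le2\eta E_0$.

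The remaining arcs correspond to distinct edges of $G$. Hence $|G|\ge(2-4\eta)E_0-\Delta mK\,U(G)$. ∎

## B Appendix: Proof of Theorem 4

Each block has $\binom{h+1}2$ nodes. Between any two groups there are $\binom{h+1}2^2-\sum_{k\le h}k^2$ true edges, and the number of edges within a group depends only on $h$. Let
$$
E_1=M(M-1)\tbinom{h+1}2\Bigl(\tbinom h2-1\Bigr)
$$
be the number of pairs consisting of a block node and a proxy from another group. By taking first $h$ and then $M$ large, we ensure that at most $\varepsilon|G^*|$ true edges lie within groups, and that
$$
E_1-1\ge(2-\varepsilon)(|G^*|+1).\tag{B.1}
$$
From now on $h$, $M$, $\beta$ and $p$ are fixed. Constants may depend on them, but not on $\tau$ or $n$.

### B.1 Adequate Blankets

Call $A$ *adequate* for $j$ under the following conditions.

- For $j\in C_a$: the set $A$ contains $C_a\setminus\{j\}$, and for each $b\ne a$, either $T_b\subseteq A$ or $C_b\setminus A$ lies within one class.
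- For $j\in T_a$: the set $A$ contains $T_a\setminus\{j\}$, and $C_a\setminus A$ lies within one class.

The true blankets are adequate. We claim that every inadequate set has $\delta_j(A)\ge\rho'$ for a constant $\rho'>0$. Note that $\Omega_{jj}$ is of order $\tau^4$ for block nodes and of order $\tau^2$ for proxies. Writing $\mathbf 1_i$ for a coordinate vector, we check the three ways in which adequacy can fail.

First, suppose that $A$ misses a node $i\ne j$ from the block or proxy set containing $j$. Then $\Omega_{ij}$, $\Omega_{ii}$ and $\Omega_{jj}$ have the same order, and we use (1) with $z=\mathbf 1_i$.

Second, suppose that $j\in T_a$ and that $A$ misses nodes $i,i'$ from different classes of $C_a$. Put $z=\mathbf 1_i-\mathbf 1_{i'}$, so that $g=\phi_a^Tz$ is a nonzero integer. Then $(\Omega z)_j=-\tau^2g$ and $z^T\Omega z=2\beta+\tau^2g^2$, and (1) gives the claim.

Third, suppose that $j\in C_a$ and that, for some $b\ne a$, the set $A$ misses a proxy $t\in T_b$ and nodes $i,i'$ from different classes of $C_b$. Put $g=\phi_b(i)-\phi_b(i')$ and $z=\mathbf 1_i-\mathbf 1_{i'}+g\mathbf 1_t$. This vector is orthogonal to all block indicators and to all members of $\mathcal R$, and $\psi_a^Tz=\pm g$. The claim follows from (7).

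### B.2 Smallest Blankets

The complement of a class within a block has at least $\binom h2$ nodes, with equality only for class $h$. Since $|T_b|=\binom h2-1$, each node has a unique smallest adequate set $A_j$. For a proxy, $A_j$ is the true blanket. For $j\in C_a$ it is
$$
A_j=(C_a\setminus\{j\})\cup\bigcup_{b\ne a}T_b.
$$

In the latter case, substitute $\phi_b=r_b+\mathbf 1_{T_b}$ in $\psi_a$. Column $j$ of $\Omega$ becomes the sum of a vector supported on $A_j\cup\{j\}$ and a vector $\tau^2\nu$, where $\nu$ is a combination of the $r_b$ and $u_b$ with bounded coefficients. For $z$ vanishing on $A_j\cup\{j\}$, equations (5) and (6) give
$$
(\Omega z)_j^2=\tau^4(\nu^Tz)^2=O(\tau^2)\,z^T\Omega z.
$$
By (1), $1-e^{-\delta_j(A_j)}=O(\tau^{-2})$. Consequently, for a large enough $n_0$ and every node $j$,
$$
n\,\delta_j(A_j)=O(1)\qquad\text{whenever }n_0\le n\le\tau^2.\tag{B.2}
$$

### B.3 Smallest Graph

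We show that $G^*$ is the unique graph with the fewest edges among those in which every neighbourhood is adequate. As in a Lagrangian relaxation, we divide the unit cost of each possible edge between its endpoints.

- For an edge between $C_{a,k}$ and $C_{b,k'}$ with $a\ne b$, the endpoint in $C_{a,k}$ pays $k^2/(k^2+k'^2)$.
- An edge between a block node and a proxy is paid by the proxy if they belong to the same group, and by the block node otherwise.
- Every other edge is shared equally.

The total payment of a graph is its number of edges.

For a proxy in $T_a$, the cheapest adequate choice pays for the other nodes of $T_a$, for $C_a\setminus C_{a,h}$, and for nothing else. This is its true blanket.

A node of $C_{a,k}$ must pay for the rest of $C_a$, and it makes a separate choice for each $b\neq a$. Its price for the whole class $C_{b,k'}$ is
$$
\frac{k'k^2}{k^2+k'^2}\le\frac k2,
$$
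with equality only for $k'=k$. The unique best class to omit is therefore $C_{b,k}$. If $k<h$, the other classes cost less than $(h-1)^2/2\le\binom h2-1$ in total. If $k=h$, class 1 costs less than one, so the total is less than $1+h(h-2)/2\le\binom h2-1$, using $h\ge4$. In both cases, taking $C_b\setminus C_{b,k}$ is strictly cheaper than taking $T_b$. This choice is again the true one.

Thus every node pays at least as much as it does in $G^*$, and equality forces it to have the same positively priced neighbours as in $G^*$. Every pair has a positive price at one or both endpoints. Equality at all nodes therefore forces the graph to be $G^*$.

### B.4 Finite Samples

Apply Lemma 2 with $d=p-1$ and $\xi=\min\{\varepsilon,1/(8p^2)\}$, and take $n_0\ge p^c$. On the event (4),
$$
\begin{aligned}
\mathcal L(G)&\ge\frac{np}8\operatorname{err}(G)+\bigl(|G|-\tfrac14\bigr)\log n\quad\text{for every }G,\\
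\mathcal L(G^*)&\le\bigl(|G^*|+\tfrac14\bigr)\log n.
\end{aligned}\tag{B.3}
$$
By Appendix B.1, a graph with an inadequate neighbourhood has loss at least $n\rho'/8-\log n$. This exceeds $2\mathcal L(G^*)$ when $n_0$ is large. By Appendix B.3, every other graph $G\ne G^*$ has at least $|G^*|+1$ edges, so the bounds (B.3) give $\mathcal L(G)>\mathcal L(G^*)$. This proves (a).

Now let $n_0\le n\le\tau^2$. By (4) and (B.2),
$$
\ell_j(A_j)\le\bigl(\tfrac12|A_j|+\tfrac18\bigr)\log n+O(1).
$$
Every other adequate set has loss at least $(\frac12|A_j|+\frac38)\log n$, and every inadequate set has loss at least $n\rho'/8-\log n$. For large $n_0$, it follows that $\widehat{mb}(j)=A_j$ for all $j$. The OR graph then has no edge between different blocks, so it contains at most $\varepsilon|G^*|$ true edges.

Finally, let $G$ be a subgraph of $G_{\rm OR}$. If it has an inadequate neighbourhood, its loss exceeds $2\mathcal L(G^*)$. Otherwise it joins every node of $C_a$ to all of $T_b$ for each $b\ne a$, so $|G|\ge E_1$. Then (B.1) and (B.3) give $\mathcal L(G)\ge(2-\varepsilon)\mathcal L(G^*)$. Since $\widehat G=G^*$, this proves (b). ∎
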